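# Noise Injection: Provable Gains over Smoothness Penalties

Claude

*Autonomous unpublished manuscript*

Training a neural network on noisy inputs is commonly regarded as a way of imposing a smoothness penalty. Grandvalet, Canu, and Boucheron (1997) left open whether noise adds anything to such a penalty, and suggested that the two might be worth combining. This article proves two separations for explicit laws on $\mathbb{R}^d$, each made of a low-dimensional signal and a weak isotropic blur. First, on three concentric circles, twelve logistic units trained with noise reach risk $O(\ell^{-1/2})$ from $\ell\le d/4$ examples, uniformly in the dimension and the radius. For large radii, the same network keeps a risk of at least $1/2$ under any locally bounded penalty that enforces uniform continuity, even with a gradient penalty added. So does any wider one. Second, for narrow rectifier networks of unrestricted depth, noise and weight decay together learn the parity of an integer from a number of examples polylogarithmic in $d$, whereas either one alone needs more than $d/4$. All criteria are minimized globally, to high accuracy. The risk is that of the trained network on unperturbed inputs, with its output clipped.

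## 1 Introduction

A network $f$ is fitted to $\ell$ independent copies $(\mathbf{x}^i,y^i)$ of a pair $(X,Y)\in\mathbb{R}^d\times\{-1,1\}$. Its quality is measured by

$$C(f)=\mathbb{E}\big([f(X)]-Y\big)^2, \tag{1.1}$$

where $[u]$ denotes the point of $[-1,1]$ nearest to $u$. The null function has risk 1. Ordinary training minimizes

$$C_{emp}(f)=\frac1\ell\sum_{i=1}^\ell\big(f(\mathbf{x}^i)-y^i\big)^2 . \tag{1.2}$$

Two modifications are widely used against overfitting. Noise injection (NI) perturbs the inputs with $\boldsymbol\eta\sim N(0,t\mathbf{I})$, which leads to

$$C_{NI}(f)=\frac1\ell\sum_{i=1}^\ell\mathbb{E}_{\boldsymbol\eta}\big(f(\mathbf{x}^i+\boldsymbol\eta)-y^i\big)^2 . \tag{1.3}$$

Penalization selects the weights $\mathbf{w}$ by minimizing

$$C_{pen}(\mathbf{w})=C_{emp}(f_{\mathbf{w}})+\Psi(f_{\mathbf{w}})+\lambda\,\Omega(\mathbf{w}). \tag{1.4}$$

Here $\Omega$ is a global prior, such as weight decay, and $\Psi$ charges the derivatives of the network at the sample points.

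Most of the literature stresses the resemblance between equations 1.3 and 1.4. Webb (1994) and Bishop (1995) obtain a derivative penalty by expanding $C_{NI}$ in $t$, and Camuto et al. (2020) treat noise in hidden layers in the same spirit. For random feature models, Dhifallah and Lu (2021) prove an asymptotic equivalence with a weighted ridge penalty. Grandvalet, Canu, and Boucheron (1997) show that the expansion is unreliable when weights are large, and recommend supplementing NI with a global smoothness prior. They note in their section 3.4 that comparing penalization with and without NI would require lower bounds, which were not available.

Later work, to our knowledge, does not supply this comparison. Fathollah Pour and Ashtiani (2022) give upper bounds on the capacity of networks with noisy hidden layers. Wager, Fithian, Wang, and Liang (2014) improve the risk bound of linear classifiers by dropout. Shen, Bubeck, and Gunasekar (2022) show that data augmentation can keep gradient descent from fitting spurious features. In the other direction, Ardeshir, Hsu, and Sanford (2023) prove that shallow interpolants of least norm can be statistically suboptimal by a polynomial factor, but do not consider NI.

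This article gives upper bounds for NI and lower bounds for penalization on the same problems. The mechanism is simple. A weak blur of the inputs lets a network memorize the sample with moderate weights and vanishing derivatives, and NI removes this possibility (see section 2). For one-hidden-layer logistic networks, it follows that no global smoothness prior can replace NI: a constant number of examples stands against more than $d/4$ (see section 3). For deep narrow rectifier networks, NI and weight decay together can be exponentially better than either alone (see section 4).

These are separations on constructed laws. They concern the criteria 1.3 and 1.4, and say nothing about the algorithms that minimize them.

## 2 Learning from Blurred Inputs

**2.1 The Sampling Model.** We identify $\mathbb{R}^p$ with the span of the first $p$ coordinate vectors. Euclidean and Frobenius norms are written $|\cdot|$. The letter $c$ denotes universal constants, and $c_k$ or $c_q$ constants that depend only on their index. A *$\delta$-minimizer* of a criterion is a point whose value is within $\delta$ of the infimum. Estimators are taken to be measurable. The following assumption is in force throughout.

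**Assumption 1.** We have $d\ge8$, $1\le\ell\le d/4$, and $0<t\le1$. The input is $X=S+Z$, where the signal $S$ lies in $\mathbb{R}^p$ and the blur $Z\sim N(0,(t/d)\mathbf{I}_d)$ is independent of $(S,Y)$.

We write $\mathbf{x}^i=\mathbf{s}^i+\mathbf{z}^i$. The Chernoff bound gives

$$\mathbb{P}\{|Z|^2>4t\}\le(4e^{-3})^{d/2}\le e^{-d/2}. \tag{2.1}$$

NI and weight decay are equivariant under rotations, so neither uses the position of the signal subspace.

**2.2 What Noise Injection Controls.** We use a classical estimate. If a class of functions has pseudodimension at most $V\ge1$, the expected uniform deviation between its empirical and true clipped quadratic risks is at most $c\sqrt{V/\ell}$. This follows from the packing bound of Haussler (1995) by symmetrization, contraction, and chaining (Ledoux & Talagrand, 1991).

**Observation 2.1.** *Suppose that every $f\in\mathcal{F}$ depends on its input through at most $k$ linear forms. Suppose also that, for every $\mathbf{z}$, the class $\{\mathbf{s}\mapsto f(\mathbf{s}+\mathbf{z}):f\in\mathcal{F}\}$ on $\mathbb{R}^p$ has pseudodimension at most $V$. Then there is a random variable $\Delta\ge0$, with $\mathbb{E}\Delta\le c\sqrt{V/\ell}$, such that*

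$$C(f)\le e^4d^{k/2}\,C_{NI}(f)+\Delta\qquad\text{for all }f\in\mathcal{F}. \tag{2.2}$$

**Proof.** Put $g_f(\mathbf{s},y)=\mathbb{E}_Z([f(\mathbf{s}+Z)]-y)^2$, so that $C(f)=\mathbb{E}g_f(S,Y)$. Let

$$\Delta_0=\sup_{f\in\mathcal{F}}\Big|C(f)-\frac1\ell\sum_i g_f(\mathbf{s}^i,y^i)\Big| .$$

Moving $\mathbb{E}_Z$ outside the supremum can only increase this quantity, a device used for data augmentation by Chen, Dobriban, and Lee (2020). The classical estimate, applied for each value of $Z$, gives $\mathbb{E}\Delta_0\le c\sqrt{V/\ell}$.

Now fix $f$ and write $f=f\circ P$, where $P$ is an orthogonal projection of rank $r\le k$. On the range of $P$, the ratio of the density of $PZ$ to that of $P(\mathbf{z}^i+\boldsymbol\eta)$ at a point $\mathbf{u}$ is

$$d^{r/2}\exp\Big(\frac{|\mathbf{u}-P\mathbf{z}^i|^2-d|\mathbf{u}|^2}{2t}\Big)\le d^{k/2}e^{|\mathbf{z}^i|^2/t}.$$

Clipping does not increase the error. Therefore, when $|\mathbf{z}^i|^2\le4t$,

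$$g_f(\mathbf{s}^i,y^i)\le e^4d^{k/2}\,\mathbb{E}_{\boldsymbol\eta}\big(f(\mathbf{x}^i+\boldsymbol\eta)-y^i\big)^2 .$$

For the other indices, use $g_f\le4$. Equation 2.2 follows with $\Delta=\Delta_0+(4/\ell)\,\#\{i:|\mathbf{z}^i|^2>4t\}$. The added term has expectation at most $4e^{-d/2}\le4e^{-2\ell}$. ∎

No bound on the weights is needed, and the conclusion concerns $f$ itself, without averaging at test time.

**2.3 What Penalization Allows.** Derivative penalties are covered by the following assumption.

**Assumption 2.** $\Psi$ is a *local penalty of order $q$*. That is, it is nonnegative, and it vanishes on every $f$ such that, at each $\mathbf{x}^i$, $f$ equals $y^i$ and its derivatives of orders $1,\dots,q$ vanish. It may otherwise depend on the sample in any way.

Examples are $\Psi=0$, Bishop's penalty $(t/\ell)\sum_i|\nabla f(\mathbf{x}^i)|^2$, and penalties on directional or higher derivatives, with any nonnegative coefficients.

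Our lower bounds rest on two facts. The first is that the labels can be read from the blur.

**Observation 2.2.** *Let $p\le2$. With probability at least $1-e^{-d/32}$, there is a vector $\mathbf{a}$ with $|\mathbf{a}|\le9\sqrt{\ell/t}$ and $\langle\mathbf{a},\mathbf{x}^i\rangle=y^i$ for all $i$.*

**Proof.** The last $d-2$ coordinates of the inputs form a matrix $\sqrt{t/d}\,G$, where $G$ is standard gaussian of size $\ell\times(d-2)$. With probability at least $1-e^{-u^2/2}$, the least singular value of $G$ is at least $\sqrt{d-2}-\sqrt\ell-u$ (Davidson & Szarek, 2001, theorem II.13). For $u=\sqrt d/4$, this exceeds $\sqrt d/9$. Take the solution of least norm supported on those coordinates. ∎

The second is that a nearly affine function cannot follow three alternating labels.

**Observation 2.3.** *If $y=\pm1$ and $|u_--2u_0+u_+|\le1/10$, then*

$$\tfrac14([u_-]-y)^2+\tfrac12([u_0]+y)^2+\tfrac14([u_+]-y)^2\ge0.63 .$$

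**Proof.** By symmetry, take $y=1$ and $u_-\le u_+$. Then $[u_-]\le[u_0]+0.05$. The errors $\alpha=1-[u_-]$ and $\beta=1+[u_0]$ thus satisfy $\alpha+\beta\ge1.95$. By Cauchy-Schwarz, $\alpha^2/4+\beta^2/2\ge(\alpha+\beta)^2/6\ge0.63$. ∎

## 3 Noise Injection and Global Smoothness Priors

**3.1 An Unbounded Separation.** Let $\phi(u)=1/(1+e^{-u})$. Let $\mathcal{F}_k$ be the class of networks

$$f(\mathbf{x})=v_0+\sum_{j=1}^k v_j\,\phi(\langle\mathbf{a}_j,\mathbf{x}\rangle+b_j)$$

with unrestricted weights.

**Assumption 3.** $\Omega$ is a *global smoothness prior*. That is, it is a nonnegative function of the weights that does not depend on the sample and is bounded on bounded sets. Moreover, each family $\{f_{\mathbf{w}}:\Omega(\mathbf{w})\le\alpha\}$ is uniformly equicontinuous on $\mathbb{R}^d$.

This covers weight decay, with or without the biases, every norm of the weights, products of layer norms, and the penalty proposed by Grandvalet et al. (1997). It also covers the exact Lipschitz constant and the Hölder seminorms of the network, which do not bound the weights.

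The *three-circle law* of radius $R\ge2$ has $p=2$ and $S=(R+J)\mathbf{e}_\theta$. Here $\mathbf{e}_\theta=(\cos\theta,\sin\theta)$ with $\theta$ uniform. Independently, $J$ takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The label is $-1$ on the middle circle and $+1$ on the other two.

**Theorem 3.1.** *Let $k\ge12$ and $t\le d^{-1-k/2}$, and let the data follow the three-circle law under assumption 1.*

*(i) For every $R\ge2$, any $t$-minimizer $\hat f$ of $C_{NI}$ over $\mathcal{F}_k$ satisfies*

$$\mathbb{E}\,C(\hat f)\le ck^2/\sqrt\ell .$$

*(ii) Let $q\ge0$ and $K\ge2q+2$, and let $\Omega$ be a global smoothness prior on $\mathcal{F}_K$. There is $R_0=R_0(d,t,q,K,\Omega)$ such that, for $R\ge R_0$, the following holds with probability at least $1-e^{-d/32}$. For all $\lambda>0$ and all local penalties of order $q$, every $\lambda$-minimizer $\hat f$ of $C_{pen}$ over $\mathcal{F}_K$ satisfies*

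$$C(\hat f)\ge1/2 .$$

Part (ii) holds for all $\lambda$ at once, so no tuning of $\lambda$ helps. Since $t$ may be arbitrarily small, the gap does not close in the small variance limit.

**3.2 Proof of the Upper Bound.** Put $u(\mathbf{x})=(x_1^2+x_2^2-R^2)/(2R)$. On the three circles, $u$ takes the values $0$ and $u_\pm=\pm1+1/(2R)$. Hence the polynomial

$$Q=1-\frac{2(u-u_-)(u-u_+)}{u_-u_+}$$

satisfies $Q(S)=Y$. Its coefficients in $u$ are bounded uniformly in $R\ge2$.

Moving a signal point by $\boldsymbol\zeta\in\mathbb{R}^2$ changes $u$ by at most $2|\boldsymbol\zeta|+|\boldsymbol\zeta|^2$. The resulting squared error is at most $c(|\boldsymbol\zeta|^2+|\boldsymbol\zeta|^8)$. Take for $\boldsymbol\zeta$ the first two coordinates of $Z+\boldsymbol\eta$, each of which has variance at most $2t$. This gives $\mathbb{E}\,C_{NI}(Q)\le ct$.

Next, we approximate $Q$ with twelve units. For three unit vectors $\mathbf{n}_j$ of the plane, at angles $0$, $\pi/3$, and $2\pi/3$,

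$$\sum_j\langle\mathbf{n}_j,\mathbf{x}\rangle^2=\tfrac32(x_1^2+x_2^2),\qquad\sum_j\langle\mathbf{n}_j,\mathbf{x}\rangle^4=\tfrac98(x_1^2+x_2^2)^2 .$$

So $Q$ is a sum of three quartics, each in one linear form. Choose $b$ with $\phi^{(m)}(b)\ne0$ for $1\le m\le4$. As in the usual density proof (Pinkus, 1999),

$$h^{-m}\sum_{j=0}^m(-1)^{m-j}\binom mj\phi(b+jhv)\longrightarrow\phi^{(m)}(b)\,v^m\qquad(h\to0),$$

and the left side is bounded by $|v|^m\sup|\phi^{(m)}|$. The term $j=0$ is constant, so four units per direction suffice. Dominated convergence gives $\inf_{\mathcal{F}_k}C_{NI}\le C_{NI}(Q)$, and therefore $\mathbb{E}\,C_{NI}(\hat f)\le ct$.

Logistic networks with $k$ units and $W$ weights have pseudodimension at most $cW^2k^2$ (Karpinski & Macintyre, 1997). On a translate of the signal plane, $W=4k+1$. Observation 2.1 now yields

$$\mathbb{E}\,C(\hat f)\le cd^{k/2}t+ck^2/\sqrt\ell\le c/d+ck^2/\sqrt\ell .$$

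As $\ell\le d$, this proves (i). ∎

**3.3 Proof of the Lower Bound.** A fixed number of logistic units cannot produce a uniformly continuous groove along a large circle, however large their weights are. This is the content of the next statement, proved in the appendix. A *modulus* is a finite nondecreasing function $\omega$ with $\omega(0+)=0$.

**Observation 3.1.** *Fix $K$, a modulus $\omega$, and $\epsilon>0$. For all sufficiently large $R$, every network $f$ on $\mathbb{R}^2$ with one layer of $K$ logistic units and with $|f(\mathbf{x})-f(\mathbf{x}')|\le\omega(|\mathbf{x}-\mathbf{x}'|)$ satisfies*

$$\mathbb{P}_\theta\big\{|f((R-1)\mathbf{e}_\theta)-2f(R\mathbf{e}_\theta)+f((R+1)\mathbf{e}_\theta)|>\epsilon\big\}\le\epsilon .$$

To prove (ii), we first build a flat interpolant. Consider the $2q+2$ functionals $g\mapsto g^{(m)}(\pm1)$, for $0\le m\le q$. Suppose that a linear combination of them annihilates every function $u\mapsto\phi(\alpha u+b)$. Differentiating in $\alpha$ at $0$ shows that it annihilates all polynomials. By Hermite interpolation, its coefficients are zero. Hence some combination $g$ of at most $2q+2$ units has $g(\pm1)=\pm1$ and $g^{(m)}(\pm1)=0$ for $1\le m\le q$.

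On the event of observation 2.2, both $C_{emp}$ and $\Psi$ vanish on the network $g(\langle\mathbf{a},\cdot\rangle)$. Its weights lie in a bounded set that does not depend on $R$. Its prior is therefore at most some $\alpha_0$ that does not depend on $R$. Comparing with this network, any $\lambda$-minimizer satisfies

$$\Omega(\hat{\mathbf{w}})\le\alpha_0+1. \tag{3.1}$$

By assumption 3, the networks satisfying equation 3.1 share a modulus $\omega$. For every $\mathbf{z}$, the function $\mathbf{s}\mapsto\hat f(\mathbf{s}+\mathbf{z})$ is a $K$-unit network on $\mathbb{R}^2$ with that modulus. Apply observation 3.1 with $\epsilon=1/10$, and then observation 2.3. For large $R$, the risk conditional on $Z=\mathbf{z}$ is at least $0.9\times0.63>1/2$. ∎

**Remark 1.** Penalization supplemented with NI inherits the bound in (i). Fix a $t/2$-minimizer $\mathbf{w}_0$ of $C_{NI}$, and take $\lambda$ with $\lambda(\Omega(\mathbf{w}_0)+1)\le t/2$. Every $\lambda$-minimizer of $C_{NI}+\lambda\Omega$ is then a $t$-minimizer of $C_{NI}$. With $K=k$, theorem 3.1 thus provides the comparison asked for by Grandvalet et al. (1997).

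**Remark 2.** For weight decay, $R_0=c_q(d/t)^2$ suffices for all widths $K\ge2q+2$ at once. Write $\phi(u)=\int\phi''(v)(u-v)_+\,dv$. The radial second difference of $(\langle\mathbf{a}_j,\cdot\rangle+b)_+$ is at most $|\mathbf{a}_j|$, and it vanishes unless the kink line meets the radial segment. A line meets the annulus in a set of length at most $4\sqrt R$, so this has probability at most $c/\sqrt R$. The mean absolute second difference of $\hat f$ is thus at most $cR^{-1/2}\sum_j|v_j||\mathbf{a}_j|\le cR^{-1/2}\Omega(\hat{\mathbf{w}})$. Since $\alpha_0\le c_qd/t$, Markov's inequality replaces observation 3.1.

## 4 Combining Weight Decay and Input Perturbation

**4.1 A General Bound for the Combination.** In section 3, the fixed architecture limits capacity on the signal space. We now give that task to the penalty.

For $k\ge2$, let $\mathcal{N}_k$ be the class of layered networks with activation $u_+=\max(u,0)$ and a linear output unit. The first hidden layer has $k$ units. It is followed by any number of hidden layers of $k+1$ units. For a network with weight matrices $W_1,\dots,W_L$, put

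$$\Omega=\sum_{j=1}^L|W_j|^2,\qquad\Pi=\prod_{j=1}^L|W_j|\le(\Omega/L)^{L/2}. \tag{4.1}$$

Biases are not penalized. The product $\Pi$ bounds the Lipschitz constant. Minimization over $\mathcal{N}_k$ includes the choice of depth.

**Theorem 4.1.** *Under assumption 1, let $|S|\le M$ with $M\ge1$, and let $\lambda=d^{-1-k/2}$. Suppose that some $f^*\in\mathcal{N}_k$, with weights $\mathbf{w}^*$, satisfies*

$$\mathbb{E}_{\boldsymbol\eta}\big(f^*(\mathbf{s}+\mathbf{z}+\boldsymbol\eta)-y\big)^2\le\lambda \tag{4.2}$$

*for all $(\mathbf{s},y)$ in the support of $(S,Y)$ and all $|\mathbf{z}|^2\le4t$. Put $B=\Omega(\mathbf{w}^*)+2+\log_2(Md/\lambda)$ and $W=kp+k^2B$. Then any $\lambda$-minimizer $\hat f$ of $C_{NI}+\lambda\Omega$ over $\mathcal{N}_k$ satisfies*

$$\mathbb{E}\,C(\hat f)\le c\sqrt{\frac{BW\log W}{\ell}} .$$

**Proof.** By equation 2.1, all $|\mathbf{z}^i|^2$ are at most $4t$, except on an event of probability at most $\ell e^{-2\ell}$. That event contributes at most $c/\sqrt\ell$ to the expected risk. Outside it, comparison with $f^*$ gives

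$$C_{NI}(\hat f)\le B\lambda,\qquad\Omega(\hat{\mathbf{w}})\le B .$$

Let $\mathcal{F}$ be the part of $\mathcal{N}_k$ with $L\le\lceil4B\rceil$. Since $u=u_+-(-u)_+$, all its functions are realized by a single architecture. On a translate of $\mathbb{R}^p$, that architecture has at most $cW$ weights. Rectifier networks with $W'$ weights and $L$ layers have pseudodimension at most $cW'L\log W'$ (Bartlett, Harvey, Liaw, & Mehrabian, 2019). So observation 2.1 applies to $\mathcal{F}$ with $V=cBW\log W$.

If $\hat f\in\mathcal{F}$, it gives $C(\hat f)\le e^4B/d+\Delta$.

Otherwise $L\ge4B$, and equation 4.1 gives $\Pi\le2^{-L}\le(\lambda/Md)^4$. Both $X$ and the points $\mathbf{x}^i+\boldsymbol\eta$ have mean squared norm at most $10M^2d$. Under each of these laws, $\hat f$ is therefore within $\lambda$, in root mean square, of the constant $f_0=\hat f(\mathbf{0})$. Hence $C_{NI}(f_0)\le4B\lambda$ and $C(\hat f)\le C(f_0)+4\lambda$. Since $f_0\in\mathcal{F}$, we again get $C(\hat f)\le cB/d+\Delta$.

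Taking expectations and using $\ell\le d$ completes the proof. ∎

**4.2 An Exponential Gain over Either Method.** Fix $k\ge2$, and let $M=2^n$ be the least power of two exceeding $10^5kd$. The *parity law* has $p=1$, a signal $S$ uniform on $\{1,\dots,M\}$, the label $Y=(-1)^S$, and

$$t=\frac1{64(k+4)\log d}.$$

**Theorem 4.2.** *Let the data follow the parity law under assumption 1.*

*(i) Combination. For $\lambda=d^{-1-k/2}$, any $\lambda$-minimizer $\hat f$ of $C_{NI}+\lambda\Omega$ over $\mathcal{N}_k$ satisfies*

$$\mathbb{E}\,C(\hat f)\le c_k\log d\,\sqrt{\frac{\log\log d}{\ell}} .$$

*(ii) Penalization alone. With probability at least $1-e^{-d/32}$, for all $\lambda>0$ and all local penalties of any order, every $\lambda$-minimizer of $C_{pen}$ over $\mathcal{N}_k$ has risk at least $1/2$. The same holds over any fully connected rectifier architecture with at least one hidden layer and all hidden widths at least 2.*

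*(iii) Noise alone. For every sample and every variance $\tau>0$ of the injected noise, there is $\delta>0$ such that every $\delta$-minimizer of $C_{NI}$ over $\mathcal{N}_k$ has risk at least $1/2$.*

**Proof of (i).** We fold the line repeatedly, as in Telgarsky (2016). Starting from $u=x_1$, apply $u\mapsto|u-2^j|$ for $j=n-1,\dots,0$. The result is a 1-Lipschitz function of $x_1$. On $\{1,\dots,M\}$, it equals 1 at even integers and 0 at odd ones. Take as output

$$[4u-2]=(4u-1)_+-(4u-3)_+-1 .$$

Each step uses two units with weights bounded by 4, so $\Omega(\mathbf{w}^*)\le cn$. The output is exactly $(-1)^s$ when $|x_1-s|\le1/4$.

Since $2\sqrt t\le1/8$, the left side of equation 4.2 is at most

$$4\,\mathbb{P}\{|\eta_1|>1/8\}\le8e^{-1/(128t)}=8d^{-2-k/2}\le\lambda .$$

Theorem 4.1 applies, with $B$ and $W$ at most $c_k\log d$. ∎

**Proof of (ii).** A $\lambda$-minimizer over $\mathcal{N}_k$ is also one within its own architecture, so we may fix $L\ge2$. On the event of observation 2.2, put

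$$h(\mathbf{x})=\big(\langle\mathbf{a},\mathbf{x}\rangle+\tfrac12\big)_+-\big(\langle\mathbf{a},\mathbf{x}\rangle-\tfrac12\big)_+ .$$

Carry $h$ through one unit in each remaining hidden layer, and output $2h-1$. This network equals $y^i$ on a neighborhood of $\mathbf{x}^i$, so $C_{emp}$ and $\Psi$ vanish. Its product of norms is $4|\mathbf{a}|$, which is at most $\Pi_0=36\sqrt{\ell/t}$.

By homogeneity, the layers can be rescaled to have equal norms without changing the function (Neyshabur, Tomioka, & Srebro, 2015). The penalty is then at most $L\Pi_0^{2/L}$. Hence a $\lambda$-minimizer has $\Omega\le L\Pi_0^{2/L}+1$. Since $\Pi_0\ge1$, equation 4.1 gives

$$\Pi\le\Pi_0(1+1/L)^{L/2}\le60\sqrt{\ell/t}. \tag{4.3}$$

The preference of deep weight decay for interpolants of rank one was pointed out by Jacot (2023).

Next, we show that $\Pi$ bounds curvature, with no factor depending on depth. For a continuous piecewise affine function $g$ on $\mathbb{R}$, with successive slopes $\gamma_1,\dots,\gamma_m$, let $N(g)$ be the total variation of the sequence $(0,\gamma_1,\dots,\gamma_m,0)$. This is a seminorm.

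It satisfies $N(g_+)\le N(g)$ (cf. Savaré, 1996). Indeed, passing to $g_+$ replaces by zero the slopes on each maximal interval where $g\le0$. A bounded such interval is entered with a slope $\gamma<0$ and left with a slope $\gamma'>0$. Any sequence from $\gamma$ to $\gamma'$ has variation at least $|\gamma|+|\gamma'|$, which is the variation of $(\gamma,0,\gamma')$. For an unbounded interval, the same argument applies with the initial or terminal zero.

Restrict the network to a line parallel to the first axis. The vector of values of $N$ at the first hidden layer has norm at most $2|W_1|$. Layer $j$ multiplies this norm by at most $|W_j|$. The restriction $g$ of $\hat f$ therefore has $N(g)\le2\Pi$.

Second differences at the integers are integrals of hat functions against the measure $g''$, and these hats sum to one. By equation 4.3,

$$\sum_j|g(j-1)-2g(j)+g(j+1)|\le N(g)\le120\sqrt{\ell/t}\le480\,kd .$$

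At most $4800\,kd\le0.048M$ terms of this sum exceed $1/10$.

Now fix $Z=\mathbf{z}$ and take $g(u)=\hat f(u\mathbf{e}_1+\mathbf{z})$, where $\mathbf{e}_1$ is the first coordinate vector. Sum observation 2.3 over the remaining centers $j\in\{2,\dots,M-1\}$. Each integer receives total weight at most one. The conditional risk is thus at least $0.63\,(1-0.048-2/M)>1/2$. ∎

**Proof of (iii).** Let $\nu$ be the law of a randomly chosen sample input plus noise of variance $\tau$. Any $f\in\mathcal{N}_k$ satisfies $f=f\circ P$ for an orthogonal projection $P$ of rank at most $k$. The conditional expectation of the label given the projected noisy input is the kernel estimate

$$m_P(\mathbf{x})=\frac{\sum_iy^i\exp(-|P(\mathbf{x}-\mathbf{x}^i)|^2/2\tau)}{\sum_i\exp(-|P(\mathbf{x}-\mathbf{x}^i)|^2/2\tau)}$$

(cf. Holmström & Koistinen, 1992). Thus $C_{NI}(f)=C_{NI}(m_P)+\|f-m_P\|^2_{L^2(\nu)}$.

Rectifier networks of width $k+1$ approximate every continuous function uniformly on cubes of $\mathbb{R}^k$ (Hanin & Sellke, 2017). With large biases, the first layer of $\mathcal{N}_k$ transmits $k$ linear forms on any bounded set, and one more layer can clip the output. Hence $m_P$ lies in the $L^2(\nu)$ closure of $\mathcal{N}_k$. It follows that every $\delta$-minimizer $f$ satisfies $\|f-m_P\|^2_{L^2(\nu)}\le\delta$, for its own projection $P$.

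The law of $X$ is absolutely continuous with respect to $\nu$, and the clipped loss is bounded. So $|C(f)-C(m_P)|$ tends to zero with $\delta$, uniformly over $\delta$-minimizers. It remains to show that $C(m_P)\ge0.55$ for every $P$.

Fix $\mathbf{z}$ and a level $\beta$. The function $u\mapsto m_P(u\mathbf{e}_1+\mathbf{z})-\beta$ is a positive function times a combination of $\ell$ real exponentials. It either vanishes identically or has fewer than $\ell$ zeros.

Group the integers into the $M/2$ pairs $(2j-1,2j)$. If the values of $m_P$ on a pair differ by more than $1/2$, one of the levels $-1/2$, $0$, $1/2$ lies strictly between them. This happens for at most $3\ell$ pairs. On each other pair, the labels are opposite and the mean squared error is at least $(3/4)^2$. Therefore $C(m_P)\ge\frac9{16}(1-6\ell/M)\ge0.55$. ∎

## 5 Conclusion and Perspective

On the laws studied here, NI and smoothness penalties do different work. NI prevents the network from reading labels in small variations of the inputs, and it does so without forbidding large weights. A global smoothness prior can rank a memorizing network ahead of every accurate one, and derivative penalties at the sample points do not correct the ranking. Once NI has removed the memorizing network, weight decay becomes useful again: in theorem 4.1, a sample size polynomial in the penalty of the target suffices.

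The results have definite limits. The labels in both examples are noiseless, and the injected variance is matched to the blur. The required optimization accuracy is polynomially small in $d$ only for a fixed first-layer width. In theorem 3.1, the hard radius depends on the prior, and penalties outside assumption 3, such as a count of the nonzero weights, are not covered.

Two questions follow. Do the separations survive when $C_{NI}$ is replaced by a few noisy replications and minimized by gradient descent? And can the factor $d^{k/2}$ in observation 2.1 be avoided at the minimizers, so that wide first layers could be treated at moderate accuracy?

## Appendix: Logistic Networks near a Large Circle

This appendix proves observation 3.1. Annihilating a sum of ridge functions by a product of directional operators is a classical idea (Diaconis & Shahshahani, 1984). Radial shells were used against shallow networks in high dimension by Eldan and Shamir (2016).

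Suppose that the statement fails along a sequence $R\to\infty$, with networks $f=f_R$. For integers $j\ge-1$, put

$$D_j(\theta)=f\big((R+j+1)\mathbf{e}_\theta\big)-f\big((R+j)\mathbf{e}_\theta\big).$$

Then $|D_j|\le\omega(1)$, and the second difference under study is $D_0-D_{-1}$.

*Step 1: $D_j$ varies slowly with the angle.* In the variable $\tan(\theta/2)$, the function $D_j$ belongs to a single family definable in the real exponential field, with the weights, $R$, and $j$ as parameters. This field is o-minimal (Wilkie, 1996). By the monotonicity and uniform finiteness theorems (van den Dries, 1998), the circle splits into at most $N_K$ arcs on which $D_j$ is monotone, where $N_K$ depends only on $K$.

The total variation of $D_j$ is thus at most $2N_K\omega(1)$. For fixed $A$, Fubini's theorem gives

$$\mathbb{E}_\theta\sup_{|h|\le A}|D_j(\theta+h/R)-D_j(\theta)|\le\frac{2AN_K\,\omega(1)}{\pi R}\longrightarrow0. \tag{A.1}$$

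*Step 2: radial shifts can be traded for tangential ones.* Write $f=\sum_{i=1}^Kg_i(\langle\mathbf{n}_i,\cdot\rangle)$, with unit vectors $\mathbf{n}_i$. Put $\mathbf{e}=\mathbf{e}_\theta$, $\mathbf{e}'=\mathbf{e}_{\theta+\pi/2}$, and

$$h_i=\langle\mathbf{n}_i,\mathbf{e}\rangle/\langle\mathbf{n}_i,\mathbf{e}'\rangle .$$

Each $h_i$ has the standard Cauchy law. Hence $\mathbb{P}\{\sum_i|h_i|>A\}\to0$ as $A\to\infty$, uniformly in $f$.

Let $T_{\mathbf{v}}$ denote translation by $\mathbf{v}$. For fixed $\theta$, the operator $T_{\mathbf{e}}-T_{h_i\mathbf{e}'}$ annihilates the $i$th summand of $f$. Translations commute, so

$$(T_{\mathbf{e}}-\mathrm{Id})\prod_{i=1}^K(T_{\mathbf{e}}-T_{h_i\mathbf{e}'})\,f=0 .$$

Evaluate this at $(R+j)\mathbf{e}$. For $I\subseteq\{1,\dots,K\}$, put $h_I=\sum_{i\in I}h_i$ and $m_I=j+K-|I|$. Then

$$\sum_I(-1)^{|I|}\Big(f\big((R+m_I+1)\mathbf{e}+h_I\mathbf{e}'\big)-f\big((R+m_I)\mathbf{e}+h_I\mathbf{e}'\big)\Big)=0. \tag{A.2}$$

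For fixed $m$ and $|h|\le A$, the point $(R+m)\mathbf{e}+h\mathbf{e}'$ is within $O(1/R)$ of $(R+m)\mathbf{e}_{\theta+h/R}$. Since the networks share the modulus $\omega$, on the event $\sum_i|h_i|\le A$ each difference in equation A.2 equals $D_{m_I}(\theta+h_I/R)+o(1)$.

Apply equation A.1, and let first $R$ and then $A$ tend to infinity. For every fixed $j\ge-1$, we obtain

$$\sum_{i=0}^K(-1)^i\binom KiD_{j+K-i}(\theta)\longrightarrow0\quad\text{in probability}. \tag{A.3}$$

*Step 3: a bounded polynomial is constant.* Pass to a subsequence along which equation A.3 holds almost surely for all $j$. Fix $\theta$ in the set where it holds. The sequences $(D_j(\theta))_{j\ge-1}$ lie in a compact product of intervals. Every limit point has vanishing differences of order $K$, so it is a polynomial in $j$. Being bounded, it is constant.

Thus $D_0-D_{-1}\to0$ almost surely along the subsequence. This contradicts $\mathbb{P}\{|D_0-D_{-1}|>\epsilon\}>\epsilon$. ∎
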